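# Order-Optimal Bufferless Scheduling for 5G Networks with a Dynamically Routed Mid-haul

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study downlink scheduling in a virtualized RAN where one central unit feeds non-interfering remote units, and no data may be queued outside the central unit. The mid-haul is an arbitrary directed network whose flows may be split and re-routed at every slot. Each link has capacity at least $K$ times the peak rate of a resource block. We give a polynomial-time scheduler that achieves a fraction $K/(K+5)$ of the per-slot optimum. Suppose further that the fading is finite-state, i.i.d. over slots and independent across resource blocks. Then the same scheduler achieves a fraction $1-6/\sqrt K$ of the capacity region available with *unlimited* buffers. Neither bound depends on the size or topology of the network. Both losses are optimal in the worst case up to constant factors, the first assuming $\mathrm P\ne\mathrm{NP}$. The proofs rest on a structural theorem: with a small additive reserve on each link, every single-source network can shift load among its destinations as a two-way tree can.

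## I. Introduction

Virtualized radio access networks move scheduling from the remote units (RUs) to a central unit (CU). The scheduler must then respect both the fading air interface and a mid-haul of fixed capacity. Sinha, Andrews and Ananth [1] formulated this problem for a mid-haul consisting of one passive optical network (PON). To keep latency low, they required data to cross the mid-haul and the air in the same slot. They reduced utility maximization to a per-slot problem, called Single Shot, and gave algorithms that achieve half of its optimum.

This architecture can lose throughput in two ways. The first loss is computational, since resource blocks (RBs) are indivisible. The second is statistical, since without buffers the link capacities must hold at every slot and not merely on average. On one large link both losses are small. In a network with switches and multi-homed RUs, however, an RB may depend on arbitrarily many saturated links. We therefore ask: *do the two losses remain small on every network, however large?*

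We show that they do, provided that routing may change from slot to slot. Let every link have capacity at least $K\Gamma$, where $\Gamma$ is the peak rate of an RB. Our bounds on the worst-case fraction of each benchmark are as follows.

| Benchmark | Achieved in polynomial time, without buffers | Cannot be exceeded in general |
|---|---|---|
| Best bufferless schedule for the slot | $K/(K+5)$ | $1-\Omega(1/K)$, unless $\mathrm P=\mathrm{NP}$ |
| Capacity region with unlimited buffers | $1-6\sqrt{q/K}$ | $1-\frac14\sqrt{q/K}$, when $q$ divides $K$ |

The second row assumes finite-state fading that is i.i.d. over slots. It also assumes that the RBs fall into $q$ classes, with independent channels inside each class.

The paper proceeds as follows:

- Section II describes the model.
- Section III shows that with fixed routes the statistical loss can be almost total, for every $K$.
- Section IV proves the structural theorem.
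- Section V shows that $5\Gamma$ extra capacity per link suffices to attain the LP value of Single Shot. This gives the first row of the table.
- Section VI proves the second row and derives the long-run utility guarantee.
- Section VII discusses earlier work and a consequence for unsplittable flow.

## II. Problem Formulation

*System Model:* The mid-haul is a directed graph $(V,A)$ with the CU at a node $s$. The RUs are located at other nodes, and each user belongs to one RU. A *block* $b$ is a pair consisting of an RU and one of its RBs. At a given slot, block $b$ can send user $j$ of that RU at most $\gamma_{bj}\in[0,\Gamma]$ units of data. Link $a$ has capacity
$$c_a\ge K\Gamma$$
per slot. The network of [1] is the special case of a two-level tree.

*Traffic Model:* As in [1], traffic is downlink, users are always backlogged, RUs do not interfere, and the CU knows the current rates $\gamma$. Data is divisible. It must reach its user in the slot in which it leaves the CU.

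*Routability:* Consider a finite set $E$ of *requests*, each located at a node other than $s$. A demand vector $d\in\mathbb R_+^E$ is *routable within* $u\in\mathbb R_+^A$ if some flow $0\le f\le u$ from $s$ delivers to each node the total demand located there. For a scalar $\lambda$, the vector $u+\lambda$ has $\lambda$ added on every link. Products of vectors are entrywise, and $\|d\|=\sum_e d_e$.

*Decision Variables and Constraints:* A *schedule* consists of assignments $x_{bj}\in\{0,1\}$ and rates $y_{bj}$ such that
$$\sum_j x_{bj}\le1,\qquad 0\le y_{bj}\le\gamma_{bj}x_{bj},\tag{1}$$
$$\Big(\sum_j y_{bj}\Big)_b\ \text{ is routable within } c.\tag{2}$$
User $j$ receives the rate $\sum_b y_{bj}$.

*Objective:* Given weights $w\ge0$, Single Shot asks for a schedule maximizing $\sum_{b,j}w_jy_{bj}$. Its optimal value is $\mathsf{OPT}(w,\gamma)$. Statements about running time refer to rational input.

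*Channel Model:* For the long-run results, the states $\gamma(t)$ are i.i.d. over slots and take finitely many values. The channel has *$q$ independent classes* if the blocks can be partitioned into $q$ classes so that, within each class, the vectors $\gamma_b=(\gamma_{bj})_j$ are mutually independent. Dependence between classes is arbitrary. For example, if the RUs fade independently and each has $\kappa$ RBs, then $q=\kappa$ is always valid.

*Capacity Regions:* Let $\Lambda_0$ be the set of mean user-rate vectors obtained by choosing a random schedule as a function of $\gamma$. This set is compact, convex and down-closed.

Let $\Lambda_\infty$ be the set of vectors $r$ of the form $r_j=\sum_b\mathbb E[\gamma_{bj}x_{bj}(\gamma)]$. Here $x(\gamma)\ge0$ satisfies $\sum_jx_{bj}(\gamma)\le1$, and only the *mean* loads
$$\mu_b=\sum_j\mathbb E[\gamma_{bj}x_{bj}(\gamma)]$$
must be routable within $c$.

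Over any horizon $T$, the expected average rates of a bufferless scheduler lie in $\Lambda_0$. Those of any scheduler with initially empty buffers lie in $\Lambda_\infty$, even if it has unlimited buffers at all nodes and knows the future. To see the latter, take
$$x_{bj}(\gamma)=\frac1T\sum_{t\le T}\mathbb E\big[y_{bj}(t)/\gamma_{bj}\mid\gamma(t)=\gamma\big],$$
with $0/0=0$, and note that the data delivered in $T$ slots is routable within $Tc$.

## III. Sub-Optimality of Fixed Routing

A natural approach is to fix routes that carry the mean loads and then rely on averaging at each link. No guarantee independent of the topology can be obtained in this way.

> **Lemma 1.** For all integers $K\ge1$ and $\ell\ge2$, there is an instance with $\Gamma=1$ and $q=1$, a vector $r\in\Lambda_\infty$, and one route per RU with the following property. The routes can carry the mean loads of $r$, but any bufferless scheduler confined to them has expected throughput at most $2\|r\|/\ell$.

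*Proof.* Take $m=K\ell^2$ RUs, each with one block and one user. Independently, each block has rate $1$ with probability $1/\ell$ and rate $0$ otherwise. For every set of $K\ell$ RUs, create a link used by exactly their routes. Complete the routes with private links, and give all links capacity $K$. The mean rates $r_j=1/\ell$ are feasible on these routes, and $\|r\|=K\ell$.

Suppose that $n$ blocks have rate $1$. If $n\le K\ell$, they share a link, so the throughput is at most $K$. Otherwise, averaging the constraints over their subsets of size $K\ell$ bounds the throughput by $n/\ell$. The expected throughput is thus at most $K+m/\ell^2=2K$. ∎

## IV. Structural Results

We use three known facts. Each is constructive in polynomial time.

**(F1) Path decomposition.** For $d',d''\ge0$, the vector $d'+d''$ is routable within $u$ if and only if $u=u'+u''$ with $d'$ routable within $u'$ and $d''$ routable within $u''$. The vectors routable within $u$ form a down-closed convex set.

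**(F2) Integrality.** If a demand is routable and all demands and capacities are multiples of $L$, then it is routed by a flow whose values are multiples of $L$.

**(F3) Dinitz–Garg–Goemans [2].** If a flow $f$ routes demands $d_e\in(0,D]$, then there are paths $P_e$ from $s$ to the requests, inside the support of $f$, such that $\sum_{e:a\in P_e}d_e\le f_a+D$ for every link $a$.

Moving load from one RU to another requires raising the flow on some links and lowering it on others. Spare capacity permits the first operation. It does not help with the second, because a link carrying little flow has little to give back. The next theorem removes this obstacle. Recall that a family of sets is *laminar* if any two members are nested or disjoint.

> **Theorem 2 (Tree Structure).** Let $d\in[0,D]^E$ be routable within $u$, and let $L>0$. In polynomial time one can find an ordering of $E$ and a laminar family $\mathcal L$ of intervals of this ordering with the following property. For every $\xi\in[-1,1]^E$ satisfying
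> $$\Big|\sum_{e\in I}\xi_ed_e\Big|\le L\qquad\text{for all } I\in\mathcal L,\tag{3}$$
> the vector $(1+\xi)d$ is routable within $u+D+3L$.

*Proof.* Requests with $d_e=0$ can be placed last and ignored. Take a flow within $u$ that routes $d$ and has acyclic support. Let $P_e$ be the paths given by (F3).

*Step 1: Hubs.* Initially all requests are unassigned. Visit the nodes $v\ne s$ of the support in reverse topological order. At $v$, let $E_v$ be the set of unassigned requests whose paths contain $v$, and let $m_v=\sum_{e\in E_v}d_e$. If $m_v\ge L$, declare $v$ a *hub* and assign all of $E_v$ to it. Otherwise do nothing. At the end, assign all remaining requests to $s$.

Cut each path $P_e$ at the node to which $e$ is assigned. Call the first part its *head* and the second its *tail*. Let $z$ and $\tau$ be the link loads of the heads and the tails, so that
$$z+\tau\le u+D.\tag{4}$$

Suppose that a link $a$ entering $v$ lies in the tail of $e$. Then $e$ was still unassigned after the visit to $v$. Hence $e\in E_v$ and $v$ is not a hub, which gives $\tau_a\le m_v<L$. Therefore
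$$\tau_a<L\qquad\text{for all }a.\tag{5}$$

*Step 2: A tree with large flow on every link.* The flow $z$ delivers $m_v\ge L$ to each hub $v$. Write $z=z'+z''$, where the flow $z'$ delivers exactly $L$ to each hub and the flow $z''$ delivers the rest.

Round $z'$ up to multiples of $L$ and use the result as capacities in (F2). This gives a flow $\hat z\le z'+L$ that delivers $L$ to each hub and whose values are multiples of $L$. Every hub is reachable from $s$ in the support of $\hat z$. So that support contains a directed tree $\mathcal T$, rooted at $s$, that includes all hubs. Every link $a$ of $\mathcal T$ has $\hat z_a\ge L$.

For $a\in\mathcal T$, let $I_a$ be the set of requests assigned to hubs in the subtree below $a$. These sets form a laminar family $\mathcal L$. They are intervals when the requests are listed according to a depth-first preorder of their assigned nodes.

*Step 3: Re-routing.* Let $\xi$ satisfy (3). Start from the flow $\hat z+z''$ and add $\sum_{e\in I_a}\xi_ed_e$ on each link $a\in\mathcal T$. The result is nonnegative, because $\hat z_a\ge L$ on $\mathcal T$. It is at most $z+2L$, and it delivers $\sum_{e\in E_v}(1+\xi_e)d_e$ to each hub $v$.

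Now send $(1+\xi_e)d_e$ along the tail of each request $e$. By (5), this adds a load of at most $2\tau\le\tau+L$. The combined flow routes $(1+\xi)d$. By (4), it is at most $z+\tau+3L\le u+D+3L$. ∎

We use Theorem 2 to double some demands and cancel the others. In Lemma 3 the scheduler chooses which demands are doubled. In Lemma 4 the choice is random.

**Lemma 3 (Chosen Signs).** *Let $d\in[0,D]^E$ be routable within $u$, where $D>0$. In polynomial time one can find $\sigma\in\{\pm1\}^E$ such that each of $(1+\sigma)d$ and $(1-\sigma)d$ is routable within $u+4D$.*

*Proof.* Apply Theorem 2 with $L=D$. Since (3) is symmetric, it suffices to find signs satisfying it.

Start with arbitrary signs and process the members of $\mathcal L$ from smallest to largest. A member is a disjoint union of *parts*: its maximal proper subsets in $\mathcal L$, and its remaining single requests. By induction, each part has signed sum in $[-D,D]$. Add the parts one at a time. If the sum of a part has the same sign as the running total, first reverse all signs in that part. The running total stays in $[-D,D]$, and reversing a whole part preserves the bounds inside it. ∎

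**Lemma 4 (Random Signs).** *Let $d\in[0,D]^E$ be routable within $u$, let $L>0$, and let $\sigma$ be uniform on $\{\pm1\}^E$. There is a vector $d'=d'(\sigma)$ with $0\le d'\le(1+\sigma)d$ that is always routable within $u+D+3L$ and satisfies*
$$\mathbb E\|d'\|\ge\Big(1-\frac D{2L}\Big)\|d\|.$$

*Proof.* Number the requests $1,2,\dots$ in the order of Theorem 2. Put $Q_0=0$, and let $Q_e$ be the point of $[0,L]$ nearest to $Q_{e-1}+\sigma_ed_e$. Choose $\xi_e\in[-1,1]$ with $\xi_ed_e=Q_e-Q_{e-1}$. Sums over intervals telescope, so (3) holds.

Let $o_e=(Q_{e-1}+\sigma_ed_e-L)^+$ be the overflow, and set $d'_e=(1+\sigma_e)d_e-o_e$. We have $o_e\le d_e$, and $o_e=0$ when $\sigma_e=-1$. Hence $d'\ge0$. Also $\xi_ed_e\ge\sigma_ed_e-o_e$, so $d'\le(1+\xi)d$, and $d'$ is routable as claimed.

Finally,
$$(Q_{e-1}+\sigma_ed_e)^2\ge Q_e^2+2Lo_e.$$
The sign $\sigma_e$ is independent of $Q_{e-1}$, so the left side has expectation $\mathbb EQ_{e-1}^2+d_e^2$. Summing over $e$ gives $2L\sum_e\mathbb Eo_e\le\sum_ed_e^2\le D\|d\|$. ∎

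## V. Algorithm for Single Shot on an Arbitrary Mid-haul

For a single capacity constraint, an optimal LP solution shares at most one RB between users [1, Theorem 5]. In a network, the number of shared RBs can grow with the number of links. We show that they can all be rounded together with bounded additive error.

### A. Rounding without Loss of Value

> **Theorem 5.** Let the requests have sizes $\delta\in[0,\Gamma]^E$, profits $\pi\in\mathbb R^E$ and fractions $p\in[0,1]^E$. Suppose that $p\delta$ is routable within $u$. In polynomial time one can find $\hat p\in\{0,1\}^E$ such that $\sum_e\pi_e\hat p_e\ge\sum_e\pi_ep_e$ and $\hat p\delta$ is routable within $u+5\Gamma$.

*Proof.* Let $N=\lceil\log_2|E|\rceil$. Round each $p_e$ to a multiple of $2^{-N}$, upward if $\pi_e>0$ and downward otherwise. The profit does not decrease. The increases in demand total at most $\Gamma$. They occur only at requests that already had positive demand, and these are reachable from $s$. So the new demand is routable within $u+\Gamma$.

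Now run stages $i=N,\dots,1$. Before stage $i$, every $p_e$ is a multiple of $2^{-i}$. Let $O$ be the set of requests for which it is an odd multiple. Put $d_e=2^{-i}\delta_e$ for $e\in O$, and $d_e=0$ otherwise. Then $d\le p\delta$.

By (F1), divide the current capacity between $d$ and $p\delta-d$. Apply Lemma 3 to $d$ and its share of the capacity, with $D=2^{-i}\Gamma$. Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that $\sum_{e\in O}\pi_e\sigma_e\ge0$. Update
$$p_e\leftarrow p_e+2^{-i}\sigma_e\qquad(e\in O).\tag{6}$$

The new fractions lie in $[0,1]$ and are multiples of $2^{1-i}$. The profit has not decreased. The demand has changed by replacing $d$ with $(1+\sigma)d$, which needs at most $4\cdot2^{-i}\Gamma$ more capacity per link.

After stage $1$, all fractions are $0$ or $1$. The total added capacity is at most $\Gamma+4\Gamma\sum_{i\ge1}2^{-i}=5\Gamma$. ∎

### B. The Algorithm Rounding-Hub

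Consider the linear program
$$\max\sum_{b,j}w_j\gamma_{bj}x_{bj}\quad\text{s.t.}\quad x\ge0,\quad\sum_jx_{bj}\le1,\quad\Big(\sum_j\gamma_{bj}x_{bj}\Big)_b\text{ routable within }c.\tag{7}$$
It has polynomial size when written with flow variables. Its value is at least $\mathsf{OPT}(w,\gamma)$, since any schedule gives the solution $x_{bj}=y_{bj}/\gamma_{bj}$.

The *options* of block $b$ are the (load, value) points $(0,0)$ and $(\gamma_{bj},w_j\gamma_{bj})$. They correspond to idling and to serving user $j$ at full rate. The load and value of $b$ in a solution of (7) form a point in the convex hull of its options. The highest point of this hull with the same load lies on a segment between two options, possibly equal. Write that point as
$$(1-p_b)(\gamma_b^-,\phi_b^-)+p_b(\gamma_b^+,\phi_b^+),\qquad\gamma_b^-\le\gamma_b^+.\tag{8}$$

**Algorithm 1 (Rounding-Hub)**

1. Solve (7) and compute (8) for every block.
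2. Set $\delta=\gamma^+-\gamma^-$ and $\pi=\phi^+-\phi^-$. By (F1), divide $c$ between the demands $\gamma^-$ and $p\delta$.
3. Apply Theorem 5 to $p\delta$ and its share of the capacity. Give block $b$ its option $+$ if $\hat p_b=1$, and its option $-$ otherwise.
4. Multiply all rates by $K/(K+5)$.

> **Theorem 6.** Rounding-Hub runs in polynomial time. After Step 3, its solution satisfies (1), is routable within $c+5\Gamma$, and has value at least that of (7). If $c_a\ge K\Gamma$ for all $a$, its output is a schedule of value at least
> $$\frac K{K+5}\,\mathsf{OPT}(w,\gamma).$$

*Proof.* By Theorem 5, the value after Step 3 is at least $\sum_b(\phi_b^-+\pi_bp_b)$. By the choice of (8), this is at least the value of (7). The load $\gamma^-+\hat p\delta$ is routable within $c+5\Gamma$ by (F1). Since $c+5\Gamma\le(1+5/K)c$, Step 4 restores (2). ∎

### C. A Matching Hardness Result

> **Theorem 7.** There is an absolute constant $\varepsilon_0>0$ such that, for every integer $K\ge1$, it is NP-hard to approximate Single Shot within a factor $1-\varepsilon_0/K$ on networks with all $c_a\ge K\Gamma$. This holds even for two-hop networks in which each RU has at most four incoming links.

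*Proof.* See Appendix A. ∎

## VI. The Price of Removing the Buffers

### A. Random Demands

For $X\in\mathbb R_+^E$, define the largest amount of $X$ that can be served within $u$:
$$\rho_u(X)=\max\{\|Y\|:\ 0\le Y\le X,\ Y\text{ routable within }u\}.$$
This function is concave in $X$, since routable vectors form a convex set.

> **Theorem 8.** Let $X_e\in[0,\Gamma]$, $e\in E$, be independent, and suppose that $\mathbb EX$ is routable within $u$. For every $h>0$,
> $$\mathbb E\,\rho_{u+(h+1)\Gamma}(X)\ge\Big(1-\frac9h\Big)\mathbb E\|X\|.$$

*Proof.* Write $\rho=\rho_{u+(h+1)\Gamma}$ and $p=\mathbb EX/\Gamma$.

*Reduction to on-off demands.* Given $X$, draw independent $Z_e\in\{0,1\}$ with means $X_e/\Gamma$. Unconditionally, the $Z_e$ are independent with means $p_e$. Jensen's inequality gives $\mathbb E\rho(X)\ge\mathbb E\rho(\Gamma Z)$. It therefore suffices to prove
$$\mathbb E\rho(\Gamma Z)\ge(1-9/h)\,\Gamma\|p\|.$$
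Both sides are continuous in $p$, and lowering $p$ preserves routability. So we may assume that all $p_e$ are multiples of $2^{-N}$ for some $N$.

*Generating the demands in stages.* Put $p^{(N)}=p$. For $i=N,\dots,1$, obtain $p^{(i-1)}$ from $p^{(i)}$ by the update (6), now with fresh independent uniform signs. Each coordinate depends only on its own signs and keeps its mean. Hence $p^{(0)}\in\{0,1\}^E$ has the law of $Z$.

Set
$$D_i=2^{-i}\Gamma,\qquad L_i=\frac{\sqrt2-1}{3}\,h\Gamma\,2^{-i/2}.$$
We construct vectors $0\le Y^{(i)}\le\Gamma p^{(i)}$ that are routable within $u+\sum_{l=i+1}^N(D_l+3L_l)$. Start with $Y^{(N)}=\Gamma p$.

*Stage $i$.* Condition on the signs of the earlier stages. Let $O$ be the set of requests for which $p_e^{(i)}$ is an odd multiple of $2^{-i}$. Put $d_e=\min\{Y_e^{(i)},D_i\}$ on $O$, and $d_e=0$ elsewhere. Divide the current capacity between $d$ and $Y^{(i)}-d$. Apply Lemma 4 to $d$, with parameters $D_i,L_i$ and the signs $\sigma$ of this stage. Define
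$$Y^{(i-1)}=Y^{(i)}-d+d'.$$

This vector is nonnegative, and by (F1) it is routable within the required capacity. Coordinates outside $O$ do not change. For $e\in O$ we have $\Gamma p_e^{(i)}\ge D_i$, so
$$Y_e^{(i-1)}\le\big(Y_e^{(i)}-D_i\big)^++(1+\sigma_e)D_i\le\Gamma p_e^{(i)}+\sigma_eD_i=\Gamma p_e^{(i-1)}.$$
Since $\mathbb E\|d\|\le\Gamma\,\mathbb E\|p^{(i)}\|=\Gamma\|p\|$, Lemma 4 also gives
$$\mathbb E\|Y^{(i)}\|-\mathbb E\|Y^{(i-1)}\|\le\frac{D_i}{2L_i}\,\Gamma\|p\|.$$

*Summation.* From $\sum_{i\ge1}2^{-i/2}=1/(\sqrt2-1)$ we get
$$\sum_i(D_i+3L_i)\le(h+1)\Gamma,\qquad\sum_i\frac{D_i}{2L_i}\le\frac3{2(\sqrt2-1)^2h}<\frac9h.$$
Thus $\rho(\Gamma p^{(0)})\ge\|Y^{(0)}\|$ always, and $\mathbb E\|Y^{(0)}\|\ge(1-9/h)\Gamma\|p\|$. ∎

### B. The Capacity Region

Write
$$\alpha_0=\frac K{K+5},\qquad\alpha_\infty=\Big(1-6\sqrt{q/K}\Big)^+.$$

> **Theorem 9.** Suppose that $c_a\ge K\Gamma$ for all $a$, and that the channel has $q$ independent classes. For every $w\ge0$ and $r\in\Lambda_\infty$, the expected value of the schedule produced by Rounding-Hub is at least $\alpha_\infty\,w^\top r$. Consequently,
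> $$\alpha_\infty\Lambda_\infty\subseteq\Lambda_0\subseteq\Lambda_\infty.$$

*Proof.* Let $\eta=\sqrt{q/K}$. We may assume that $\eta<1/6$.

Let $x(\gamma)$ realize $r$, with mean loads $\mu$. Replace each $x_{bj}(\gamma)$ by $\mathbb E[x_{bj}(\gamma)\mid\gamma_b]$. This changes neither $r$ nor $\mu$. Using private randomness, let each block $b$ propose user $j$ with probability $x_{bj}$. Let $X_b$ and $W_b$ be the rate and weight of the proposed user, both zero if no user is proposed. Then
$$\mathbb EX=\mu,\qquad\mathbb E\sum_bW_bX_b=w^\top r,$$
and the pairs $(X_b,W_b)$ are independent within each class.

For $\theta\ge0$, put $X_b^\theta=X_b\mathbf 1\{W_b>\theta\}$. The mean of $X^\theta$ is at most $\mu$, so it is routable within $c$. Divide $c$ among the $q$ classes by (F1). Apply Theorem 8 to each class with $h=3/\eta$, and add the resulting flows. Their sum lies within
$$c+q(h+1)\Gamma\le(1+3\eta+\eta^2)\,c.$$
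Scaling it down gives
$$\mathbb E\rho_c(X^\theta)\ge\beta\,\mathbb E\|X^\theta\|,\qquad\beta=\frac{1-3\eta}{1+3\eta+\eta^2}.\tag{9}$$

For fixed $(X,W)$, one routable vector $Y\le X$ attains $\rho_c(X^\theta)$ on the blocks with $W_b>\theta$, for all $\theta$ simultaneously. To find it, join the node of each block $b$ to a new sink by a link of capacity $X_b$. Open these links in decreasing order of $W_b$, and augment to a maximum flow after each opening. An augmenting path never lowers the flow on a link into the sink, so the earlier maxima are preserved.

Serving the proposed users at the rates $Y$ is a schedule. Hence
$$\mathsf{OPT}(w,\gamma)\ge\sum_bW_bY_b=\int_0^\infty\rho_c(X^\theta)\,d\theta.$$
Taking expectations and using (9), we obtain $\mathbb E\,\mathsf{OPT}(w,\gamma)\ge\beta\,w^\top r$.

By Theorem 6, Rounding-Hub achieves at least $\alpha_0\ge1/(1+5\eta^2)$ times this amount. Moreover,
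$$(1-6\eta)(1+3\eta+\eta^2)=1-3\eta-17\eta^2-6\eta^3\in[0,1].$$
Multiplying by $1+5\eta^2$ adds at most $5\eta^2$, so the product is at most $1-3\eta$. Therefore $\alpha_0\beta\ge1-6\eta$, which proves the first claim.

Since $\Lambda_0$ is compact, convex and down-closed, any nonnegative point outside it is strictly separated from it by some $w\ge0$. The first claim thus gives $\alpha_\infty r\in\Lambda_0$. The inclusion $\Lambda_0\subseteq\Lambda_\infty$ follows by averaging (1) and (2). ∎

The order of this loss is already forced by a single PON.

**Lemma 10.** *Let $K=qn$ for positive integers $q,n$. There is a single-link instance with $q$ independent classes in which $\alpha\Lambda_\infty\not\subseteq\Lambda_0$ for every $\alpha>1-\frac14\sqrt{q/K}$.*

*Proof.* Let $\Gamma=1$, and place $2n$ RUs behind a link of capacity $K$. Each RU has one user and $q$ RBs. Independently across RUs, all $q$ rates equal $1$ with probability $1/2$, and all equal $0$ otherwise. The region $\Lambda_\infty$ contains a vector of total rate $K$. If $S\sim\mathrm{Bin}(2n,1/2)$, the total rate in $\Lambda_0$ is at most
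$$q\,\mathbb E\min\{S,n\}=K\Big(1-\frac12\binom{2n}{n}4^{-n}\Big)\le K\Big(1-\frac1{4\sqrt n}\Big).\qquad∎$$

### C. Long-Run Utility

Let $U$ be a concave, nondecreasing function of the user rates, with a Lipschitz gradient. An example is the smoothed proportional fair utility $\sum_j\log(\epsilon+r_j)$ with $\epsilon>0$. Let $R(t)$ be the average user-rate vector over the first $t$ slots, with $R(0)=0$. At slot $t+1$, run Rounding-Hub with the weights $w=\nabla U(R(t))$. This scheduler needs no channel statistics.

> **Theorem 11.** Under the assumptions of Theorem 9, with finite-state channels that are i.i.d. over slots, there is a constant $M$, independent of $T$, such that for all $T\ge1$,
> $$\mathbb E\,U(R(T))\ge\max_{r\,\in\,\alpha_0\Lambda_0\,\cup\,\alpha_\infty\Lambda_\infty}U(r)-\frac{M(1+\ln T)}T.$$

*Proof.* See Appendix B. ∎

## VII. Discussion and Related Work

We have determined the worst-case order of both losses in bufferless scheduling over a dynamically routed mid-haul. The model is due to Sinha, Andrews and Ananth [1]. The program (7) and the weight-ordered allocation in Theorem 9 are network versions of their relaxation and their Lemma 3. Theorem 6 improves on their factor $1/2$ whenever $K>5$. Gradient scheduling was analyzed by Stolyar [3], and Appendix B follows the Frank–Wolfe analysis of Neely [4].

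Theorem 5 also bears on single-source unsplittable flow. Combined with (F3), it selects requests of total profit at least the LP value and routes each on one path, exceeding capacities by at most $6d_{\max}$. When $c_{\min}>6d_{\max}$, scaling the LP solution first gives a $(1-6d_{\max}/c_{\min})$-approximation for maximum profit with no violation. The grouping-and-scaling method [5], [6] loses order $\sqrt{d_{\max}/c_{\min}}$.

The closest recent work is that of Kumar and Swamy [7], who allow arbitrary link costs. They preserve the cost exactly with violation $O(\log n)\,d_{\max}$ for $n$ requests, and within a factor $1+\varepsilon$ with violation $O(\log\frac1\varepsilon)\,d_{\max}$. Theorem 5 has neither the logarithm nor the loss in value, but it applies only when the objective lies on the requests. It does not settle the $O(d_{\max})$ question for general link costs discussed in [8]. The use of integral flows to obtain links with large flow also appears in [7]. Rounding one binary digit at a time is a classical method [9].

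Theorems 8 and 9 are correlation-gap bounds. The square-root law for one link is well known; see Yan [10]. For unit demands and *equal* link capacities $K$, the routable sets form a $K$-fold matroid union. Such unions are treated by Chekuri, Song and Zhang [11] and, online, by Alon et al. [12]. Unequal capacities can be reduced to that case by rounding them down to multiples of some $k$. This loses order $k/K+1/\sqrt k$, which is $K^{-1/3}$ at best. Kanoria et al. [13] found a loss inversely proportional to link capacity on a two-way line. Theorem 8 gives an upper bound of that form, in terms of spare capacity, on every directed single-source network. The second-moment estimate in Lemma 4 is Kingman's [14].

We have not optimized the constants. It remains open how the loss on general networks interpolates between zero and unlimited buffers.

## Appendix

### A. Proof of Theorem 7

Let $H$ be a cubic graph with $n$ vertices and independence number $\iota$. Then $\iota\ge n/4$. For some absolute $\varepsilon_1>0$, it is NP-hard to estimate $\iota$ within a factor $1-\varepsilon_1$ [15].

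*Construction.* Let $\Gamma=4$, and give every link capacity $4K+1$. Create a *PON node* for each vertex and each edge of $H$, so that there are $5n/2$ of them. Each is fed by a link from $s$. Each hosts a *filler* RU with $K$ blocks and one user, who has weight $3$ and rate $4$ on every block.

For each vertex $v$ of $H$, create a further node that hosts a *vertex* RU. It has links from the PON node of $v$ and from the PON nodes of the three edges at $v$. It has one block and two users. The first user has rate $1$ and weight $3$. The second has rate $4$ and weight $1$. When $z$ units are available to this RU, its best value is
$$g(z)=\max\big\{3\min\{z,1\},\ \min\{z,4\}\big\}.$$

*The optimum.* We claim that
$$\mathsf{OPT}=(30K+3)n+\iota.\tag{10}$$

Suppose that a filler receives less than $4K$. We can raise its rate to $4K$ while lowering the flow out of its node by at most the same amount. Since $g$ is $3$-Lipschitz, the total value does not decrease. So we may assume that all fillers are fully served. They contribute $30Kn$, and each PON node passes on at most one unit.

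Let $a_{ve}$ be the amount sent from the node of edge $e$ to the RU of vertex $v$. This RU receives at most $1+\sum_{e\ni v}a_{ve}$, so its value is at most
$$3+\Big(\sum_{e\ni v}a_{ve}-2\Big)^+.$$
The sum of these bounds is convex in $a$. Over the polytope $\{a\ge0:\sum_{v\in e}a_{ve}\le1\text{ for all }e\}$, it is therefore maximized at a $0/1$ point. At such a point it equals $3n$ plus the number of vertices that receive all three edge units. These vertices form an independent set, which gives the upper bound in (10).

Conversely, give every vertex RU the unit from its own PON node. Give each vertex of a maximum independent set its three edge units as well. This attains (10).

*The gap.* We have $\mathsf{OPT}\le34Kn\le136K\iota$. Take a schedule of value at least $(1-\varepsilon_0/K)\mathsf{OPT}$, and subtract $(30K+3)n$ from its value. The result lies in $[(1-136\varepsilon_0)\iota,\ \iota]$. Choosing $\varepsilon_0=\varepsilon_1/136$ completes the proof. ∎

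### B. Proof of Theorem 11

Fix $r\in\alpha_0\Lambda_0\cup\alpha_\infty\Lambda_\infty$. Let $y$ be the user-rate vector served at slot $t+1$, and let $w=\nabla U(R(t))\ge0$. The channel at this slot is independent of the past. Theorem 6 in the first case, and Theorem 9 in the second, give
$$\mathbb E[w^\top y\mid R(t)]\ge w^\top r.$$

We have $R(t+1)=R(t)+(y-R(t))/(t+1)$. All rates are bounded and $\nabla U$ is Lipschitz. Hence, for some constant $M$,
$$U(R(t+1))\ge U(R(t))+\frac{w^\top(y-R(t))}{t+1}-\frac M{(t+1)^2}.$$
By concavity, $w^\top(r-R(t))\ge U(r)-U(R(t))$. With $\Delta_t=U(r)-\mathbb E\,U(R(t))$, these inequalities give
$$(t+1)\Delta_{t+1}\le t\Delta_t+\frac M{t+1}.$$
Summing over $t=0,\dots,T-1$ yields $T\Delta_T\le M(1+\ln T)$. ∎
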